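# On the hardness of improving upon Rayleigh quotient cuts in quadratic matrix model updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Quadratic Finite Element Model Updating Problem (QFEMUP) one looks for the smallest symmetric, sparsity-preserving correction of the damping and stiffness matrices that reproduces some measured eigenpairs. Spurious modes, understood here as eigenvalues in the open right half-plane, can be removed by Rayleigh quotient cuts. Taken together, these cuts ask for a passive model, and the nearest passive update can be arbitrarily farther away than the nearest stable one. It is shown that, unless P = NP, no polynomial-time method can guarantee to recover any fixed fraction of this loss. For every $\varepsilon\in(0,1/2)$, it is NP-hard to decide whether the stable distance is at most $\varepsilon$ times, or at least $1-\varepsilon$ times, the passive distance. The reduction works on every sufficiently large connected sparsity pattern, including the tridiagonal and dense ones, using a single negative damper and lumped masses of widely varying sizes. On suitable sparse patterns, the same hardness holds with unit masses, bounded data, and a bounded number of measured eigenpairs. In this second setting, deciding whether any stable update exists is complete for the existential theory of the reals.

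**Keywords:** Quadratic matrix model updating, spurious modes, quadratic Rayleigh quotient, passivity, computational complexity.

## 1 Introduction

A finite element model of a vibrating structure is a system

$$M\ddot x(t)+D\dot x(t)+Kx(t)=0,\tag{1}$$

in which the mass, damping, and stiffness matrices $M$, $D$, and $K$ are real and symmetric of order $n$, and $M$ is positive definite. Its frequencies, decay rates, and mode shapes are given by the eigenpairs of the pencil

$$Q(\lambda)=\lambda^2M+\lambda D+K;\tag{2}$$

see, e.g., [21]. When $p$ measured eigenpairs disagree with the model, the QFEMUP asks for the closest matrices $\tilde D$ and $\tilde K$ that reproduce them and keep the symmetry and sparsity of $D$ and $K$. The correction also moves the unmeasured eigenvalues, and it must not push them into a forbidden region, where they would be spurious modes [11].

Several ways of meeting this last requirement have been studied. One may leave all the unmeasured eigenpairs unchanged, which is often impossible for damped models [7]. One may require the updated matrices to be positive semidefinite, which leads to convex optimization [4, 16]. Andretta, Birgin, and Raydan [3] took the forbidden region to be a half-plane and proposed adding a constraint, or cut, built from a quadratic Rayleigh quotient whenever a spurious mode appears. They proved that this process ends. Its output is optimal for the cuts that were generated, but those cuts may discard models that have no spurious modes. This raises the question of whether an efficient method could find the nearest model without spurious modes, or at least a substantially nearer one when such a model exists.

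In this paper we show that, in the worst case, the answer is negative unless P = NP. The forbidden region is always the open right half-plane. The whole family of cuts then says that $\tilde D$ and $\tilde K$ are positive semidefinite, and we call such a model *passive*. We prove that it is NP-hard to improve upon the nearest passive update by any fixed percentage, even when a stable update at an exponentially smaller distance is promised to exist. No connected sparsity structure avoids this, since the reduction can be carried out on every sufficiently large connected graph. It uses a diagonal $M$ whose entries differ by exponentially large factors.

A second construction, on specially built sparse patterns, shows that the difficulty does not depend on bad scaling. It gives the same conclusion, with any constant in place of the exponential factor, for $M=I$, bounded data, and a bounded number of measured eigenpairs. It also shows that finding out whether a stable update exists is as hard as deciding the solvability of a general system of real polynomial equations.

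Local methods for the related problem of finding a nearest stable matrix are developed in [13, 20] and surveyed in [19]. The closest complexity results come from control theory. Stabilization by bounded feedback is NP-hard [6], and so is unrestricted static output feedback stabilization [2, 17]. Those reductions are free to choose a nonsymmetric affine family of matrices, and they make no comparison with a convex restriction. We share with [2, 17] the device of placing different constraints at different frequencies. We also use the classical tuned vibration absorber [8] and first-order perturbation theory for indefinite damping (see, e.g., [10]).

Section 2 formulates the problem and explains the role of the cuts. Section 3 treats arbitrary connected patterns. Section 4 treats unit masses and the existence of a stable update. Section 5 contains final remarks.

## 2 Problem formulation and Rayleigh quotient cuts

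An instance consists of rational matrices $M$, $D$, and $K$, symmetric sets of positions $I_D$ and $I_K$ that contain the nonzero entries of $D$ and $K$, and measured eigenpairs $(\lambda_i,x_i)$, $i=1,\dots,p$, with rational real and imaginary parts. An *update* is a pair $(\tilde D,\tilde K)$ of real symmetric matrices that vanish outside $I_D$ and $I_K$, respectively, and satisfy

$$(\lambda_i^2M+\lambda_i\tilde D+\tilde K)x_i=0,\quad i=1,\dots,p.\tag{3}$$

Its *distance* is $(\|\tilde D-D\|_F^2+\|\tilde K-K\|_F^2)^{1/2}$. An update is *stable* if every eigenvalue of $\tilde Q(\lambda)=\lambda^2M+\lambda\tilde D+\tilde K$ has nonpositive real part. It is *passive* if $\tilde D\succeq0$ and $\tilde K\succeq0$. We write $\delta_{\rm st}$ and $\delta_{\rm pa}$ for the smallest distances of a stable and of a passive update. The instance *has pattern $G$* if both $I_D$ and $I_K$ consist of the diagonal and the edges of the graph $G$. Unsubscripted norms are Euclidean or spectral.

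In [3], the sets $I_D$ and $I_K$ are exactly the positions of the nonzero entries, and the variables lie in a large box. Neither convention affects our hardness results. Both distances are 1-Lipschitz functions of $(D,K)$, so zeros may be replaced by small numbers. Moreover, the updates that we exhibit lie in a box of polynomial bit size.

The cuts associated with a vector $u\ne0$, with the tolerance of [3] set to zero, require the two roots of

$$(u^*Mu)\theta^2+(u^*\tilde Du)\theta+u^*\tilde Ku=0\tag{4}$$

to have nonpositive real part. This happens exactly when $u^*\tilde Du\ge0$ and $u^*\tilde Ku\ge0$. Hence an update satisfies all the cuts if and only if it is passive.

Taking $u$ to be an eigenvector shows that passive updates are stable. Conversely, stability implies $\tilde K\succeq0$, since otherwise the smallest eigenvalue of $\tilde Q(\lambda)$ would change sign for some real $\lambda>0$. Stability does not imply $\tilde D\succeq0$.

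**Lemma 2.1** *Let $0<r<d$ and $k>0$. The pencil given by*

$$M=I,\quad D=\begin{pmatrix}d&0\\0&-r\end{pmatrix},\quad K=\begin{pmatrix}k&z\\z&k\end{pmatrix}\tag{5}$$

*is stable if and only if $drk\le z^2\le k^2$.*

**Proof.** Its determinant is $\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$, where $a_1=d-r>0$, $a_2=2k-dr$, $a_3=a_1k>0$, and $a_4=k^2-z^2$. By the Routh–Hurwitz criterion, all roots have negative real part if and only if $a_4>0$ and

$$a_1a_2a_3-a_3^2-a_1^2a_4=a_1^2(z^2-drk)>0.$$

The weak inequalities are necessary for stability, as is seen by shifting the roots to the left and passing to the limit. For sufficiency, replace $k$ by $(1+h)k$ and $r$ by $(1-h)r$, which makes both inequalities strict, and let $h\downarrow0$. □

**Example.** Let $M=I$, $D=\tau\,\mathrm{diag}(2,-1)$, and $K=4\tau^2I$, with $\tau>0$, a full pattern, and no measured data. The unstable mode has eigenvector $e_2$, whose cuts require $\tilde d_{22}\ge0$, and $\delta_{\rm pa}=\tau$. By Lemma 2.1, setting $\tilde k_{12}=\tilde k_{21}=3\tau^2$ gives a stable update. Thus $\delta_{\rm st}/\delta_{\rm pa}\le3\sqrt2\,\tau$, which is arbitrarily small.

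**Remark.** Computing $\delta_{\rm pa}$ is a semidefinite programming problem. If the subproblems of [3] are solved globally, that method returns, up to its cut tolerance, a distance between $\delta_{\rm st}$ and $\delta_{\rm pa}$. The next two sections show that the upper end of this interval is, in the worst case, all that an efficient method can guarantee.

## 3 Hardness on every connected sparsity pattern

We use the NP-complete problem PARTITION [12]: given positive integers $w_1,\dots,w_N$, decide whether $\sum_k\pm w_k=0$ for some choice of signs. In that case we call the weights *balanced*.

The model will consist of a core, in which one negative damper makes some modes unstable, and of positively damped absorbers. An unstable mode can be cured by tuning it to the frequency of an absorber. The masses are chosen so that only a few stiffness entries can be changed appreciably, and the frequency shifts that these entries produce obey one linear relation. Choosing absorbers compatible with that relation amounts to balancing the weights.

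### 3.1 Two perturbation lemmas

The first lemma is standard.

**Lemma 3.1** *Let $\mu$ be an eigenvalue of a normal matrix $A$, at distance at least $\gamma$ from its other distinct eigenvalues. Let $\Pi$ be the orthogonal projector onto its eigenspace, and let $\|E\|\le\gamma/4$. Then $A+E$ has exactly $\operatorname{rank}\Pi$ eigenvalues within $\|E\|$ of $\mu$. If $\mu'$ is one of them, with unit eigenvector $x'$, then*

$$\|(I-\Pi)x'\|\le\frac{2\|E\|}{\gamma},\qquad \|(\Pi E-(\mu'-\mu)I)\Pi x'\|\le\frac{2\|E\|^2}{\gamma}.\tag{6}$$

*If $\mu$ is simple, with unit eigenvector $x$, then $|\mu'-\mu-x^*Ex|\le4\|E\|^2/\gamma$ and, after a change of phase, $\|x'-x\|\le4\|E\|/\gamma$.*

**Proof.** The count follows from the Bauer–Fike theorem and continuity. Applying $I-\Pi$ and then $\Pi$ to $(A-\mu'I)x'=-Ex'$ gives (6). The last assertions follow from (6), because $\|\Pi x'\|\ge1/2$. □

We will apply this to light damping. Let $H\ge1$ and $I/2\preceq K\preceq3HI$. Let $\kappa$ be a simple eigenvalue of $K$ with unit eigenvector $x$, at distance at least $\gamma$ from the others, where $\gamma\le1$. The eigenvalues of $\mu^2I+\mu D+K$ are those of

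$$\begin{pmatrix}0&K^{1/2}\\-K^{1/2}&-D\end{pmatrix}.$$

For $D=0$ this matrix is skew-symmetric. Its eigenvalue $i\sqrt\kappa$ has eigenvector $(x,ix)/\sqrt2$ and is at distance at least $\gamma/(4\sqrt H)$ from the others. Therefore, if $\|D\|\le\gamma/(16\sqrt H)$, the pencil has an eigenvalue $\mu$ within $\|D\|$ of $i\sqrt\kappa$ such that

$$\left|\Re(\mu)+\tfrac12x^TDx\right|\le16\sqrt H\,\|D\|^2/\gamma.\tag{7}$$

If all the eigenvalues of $K$ are simple and separated by $\gamma$, these eigenvalues and their conjugates form the whole spectrum.

**Lemma 3.2** *Let $A$ be a real symmetric matrix of order at most $n$ whose graph is a tree, with $\|A\|\le R$. Assume that its diagonal entries differ pairwise by at least $g>0$, that its off-diagonal part $E$ satisfies $\|E\|\le g/4$, and that the nonzero entries of $E$ have modulus at least $\theta$, where $0<\theta\le R$. Then, for every vertex $v$, exactly one eigenvalue lies within $\|E\|$ of $a_{vv}$. Its unit eigenvector $x$ satisfies $x(v)^2\ge4/5$ and*

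$$|x(u)|\ge\tfrac12\left(\theta/(3R)\right)^n\quad\text{for all }u.$$

**Proof.** The first assertion follows from Weyl's inequality. Call the eigenvalue $\kappa$. Every principal submatrix $A'$ that avoids $v$ satisfies $\|(A'-\kappa I)^{-1}\|\le2/g$. Hence the part of $x$ outside $v$ has norm at most $|x(v)|/2$, and $x(v)^2\ge4/5$.

Root the tree at $v$. Let $u$ have parent $u'$, and let $A_u$ be the submatrix indexed by $u$ and its descendants. Then

$$x(u)=-a_{uu'}\,[(A_u-\kappa I)^{-1}]_{uu}\,x(u').$$

The reciprocal of the bracketed entry is a Schur complement, of modulus at most $|a_{uu}-\kappa|+2\|E\|^2/g\le3R$. Thus $|x(u)|\ge\theta|x(u')|/(3R)$, and the bound follows. □

### 3.2 The core

Fix the weights, a rational $\varepsilon\in(0,1/2)$, a connected graph $G$ on $n\ge6N+4$ vertices, and a spanning tree $T$ of $G$. The word poly denotes a polynomial in the bit size of these data. For a vertex set $U$, let $\mathcal L_U$ be the space of real symmetric matrices that respect the pattern $G$ and vanish outside $U\times U$. Vectors and matrices are extended by zeros when necessary.

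**Lemma 3.3** *One can compute in polynomial time an integer $L$ with $N\le L\le2N+1$, a subtree of $T$ with vertex set $V_0$ of size $N+L+1$, a set $U\subset V_0$, a vertex $c\in U$, a rational symmetric matrix $B$ whose graph is that subtree, and an integer $H$ with $n\le H\le2^{\rm poly}$, with the following properties. Let $C$ be the diagonal matrix on $V_0$ with entries $-1$ at $c$, $1$ on $U\setminus\{c\}$, and $0$ elsewhere. There are eigenpairs $(\kappa_k,x_k)$ of $B$, $k=0,\dots,L$, with $\|x_k\|=1$, such that:*

*(a) $I\preceq B\preceq HI$, the eigenvalues of $B$ differ pairwise by at least $1/4$, and every entry of $x_0,\dots,x_L$ has modulus at least $1/H$.*

*(b) $x_k^TCx_k\le-(1-\varepsilon/2)x_k(c)^2$ for $k=0,\dots,L$, and $x^TCx\ge3/5$ for the other $N$ unit eigenvectors.*

*(c) There are $\sigma_1,\dots,\sigma_N\in[1/H,1]$ for which the following holds, with $\sigma_k=0$ for the other indices. If the weights are balanced, some $\Delta\in\mathcal L_U$ with $\|\Delta\|_F\le H$ satisfies $|x_k^T\Delta x_k|=\sigma_k$ for $k=0,\dots,L$. Otherwise, every $\Delta\in\mathcal L_U$ satisfies $\big||x_k^T\Delta x_k|-\sigma_k\big|\ge1/H$ for some $k$.*

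*The numbers $\kappa_k$ and $\sigma_k$ can be computed to $\ell$ bits in time polynomial in $\ell$ and the size of the data.*

**Proof.** Let $c$ be a centroid of $T$, so that every component of $T-c$ has at most $n/2$ vertices. These components can be divided into two groups, each with at least $(n-1)/3\ge2N+1$ vertices. Indeed, either one component is that large and forms a group, or we collect components until that size is first reached. Choose a set $F$ of $N$ vertices in the first group such that $U=F\cup\{c\}$ is connected in $T$.

Give the vertices of $F$ the diagonal entries $2,\dots,N+1$, and give the edges of $T$ inside $U$ the weight $\theta_1=\varepsilon/(8n)$. This defines the block $B_F$ of $B$ and the column $b$ that joins $F$ to $c$. Define $y(\nu)\in\mathbb R^U$ and a space of rational functions by

$$y_c(\nu)=1,\quad y_F(\nu)=(\nu I-B_F)^{-1}b,\quad \mathcal F=\{f_\Delta(\nu)=y(\nu)^T\Delta y(\nu)\mid\Delta\in\mathcal L_U\}.$$

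Let $L=\dim\mathcal F$. Each product $f_\Delta(\nu)\det(\nu I-B_F)^2$ is a polynomial of degree at most $2N$. Hence $L\le2N+1$, and a nonzero member of $\mathcal F$ has at most $2N$ zeros.

To see that $L\ge N$, let $(\mu_j,z_j)$, $j\in F$, be the unit eigenpairs of $B_F$. Lemma 3.2 applies to each component of $B_F$, and each component is joined to $c$ by exactly one edge. Thus $z_j^Tb\ne0$, and the matrix $(z_j(u)^2)_{j,u}$ is strictly diagonally dominant. If $\Delta$ is diagonal and supported on $F$, the coefficient of $(\nu-\mu_j)^{-2}$ in $f_\Delta$ is

$$(z_j^Tb)^2\sum_{u\in F}\Delta_{uu}z_j(u)^2.$$

So $\Delta\mapsto f_\Delta$ is injective on such matrices.

Among $2N+1$ consecutive integers starting at $N+3$, select $\nu_1,\dots,\nu_L$ such that evaluation at these points is an isomorphism from $\mathcal F$ to $\mathbb R^L$. Among the next $2NL+1$ integers, select $\nu_0$ at which none of the $L$ associated Lagrange basis functions vanishes. The $(L+1)\times L$ matrix of values of this basis at $\nu_0,\dots,\nu_L$ then has all its maximal minors nonzero. All of this is rational linear algebra of polynomial size.

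Add to $U$ a set of $L$ vertices of the second group, so that the resulting set $V_0$ is connected in $T$. Give them the diagonal entries $\nu_1,\dots,\nu_L$, give the new tree edges a weight $\theta_2\in(0,\theta_1]$, and put

$$B_{cc}=\nu_0-b^Ty_F(\nu_0).$$

For $\theta_2=0$, the numbers $\nu_0,\dots,\nu_L$ would be eigenvalues of $B$. So $B$ has eigenvalues $\kappa_k$ with $|\kappa_k-\nu_k|\le n\theta_2$. The minors above are nonzero rationals of polynomial size, and near these points the basis functions and their derivatives are bounded by $2^{\rm poly}$. We may therefore choose $\theta_2=2^{-\rm poly}$ so that replacing every $\nu_k$ by $\kappa_k$ changes each minor by a factor between $1/2$ and $2$.

Lemma 3.2, with $g=1/2$, now gives (a) for a suitable $H$. It also gives the second part of (b), since each of the other eigenvectors has at least $4/5$ of its squared norm on one vertex of $F$. The rows of $Bx_k=\kappa_kx_k$ indexed by $F$ show that the restriction of $x_k$ to $U$ is $x_k(c)y(\kappa_k)$. Since $\|y_F(\kappa_k)\|\le\|b\|\le\varepsilon/8$, the first part of (b) follows.

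Finally, $x_k^T\Delta x_k=x_k(c)^2f_\Delta(\kappa_k)$. Thus the image of $\Delta\mapsto(x_k^T\Delta x_k)_{k=0}^L$ is a hyperplane

$$\sum_{k=0}^L\alpha_kg_k=0,\tag{8}$$

where $\alpha_k$ is, up to sign, a maximal minor divided by $x_k(c)^2$. In particular, $2^{-\rm poly}\le|\alpha_k|\le2^{\rm poly}$. By Cramer's rule, the map has a right inverse on this hyperplane with norm at most $2^{\rm poly}$. Put

$$\alpha=\min_{1\le k\le N}|\alpha_k|/w_k,\qquad \sigma_k=\alpha w_k/|\alpha_k|,\quad k=1,\dots,N.$$

At a point with $g_k=\pm\sigma_k$ for all $k$, the left-hand side of (8) equals $\alpha\sum_k\pm w_k$. If the weights are balanced, one such point lies on the hyperplane. Otherwise all such points are at distance at least $\alpha/\sum_k|\alpha_k|$ from it in the maximum norm. This proves (c), after enlarging $H$.

The last assertion holds because the eigenvalues of $B$ are well separated, and all the divisions above are by numbers of modulus at least $2^{-\rm poly}$. □

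### 3.3 The reduction

**Theorem 3.1** *There is a polynomial-time algorithm that, given positive integers $w_1,\dots,w_N$, a rational $\varepsilon\in(0,1/2)$, and any connected graph $G$ with at least $6N+5$ vertices, produces an instance with pattern $G$ and $p=2$ such that:*

*(i) $M$ is diagonal, $K$ is positive definite, $D$ is diagonal with exactly one negative entry, and $\delta_{\rm pa}=1$;*

*(ii) if the weights are balanced, then $\delta_{\rm st}\le\varepsilon$;*

*(iii) if the weights are not balanced, then $\delta_{\rm st}\ge1-\varepsilon$.*

**Proof.** Take a leaf $v$ of a spanning tree of $G$, and give it the uncoupled pencil $\lambda^2+2\lambda+2$ and the measured eigenpairs $(-1\pm i,e_v)$. Condition (3) says precisely that row and column $v$ do not change. We may therefore delete $v$ and work without measured data on a connected graph with $n\ge6N+4$ vertices and a spanning tree $T$. We apply Lemma 3.3 to this graph.

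In this proof, $O(\cdot)$ hides a factor bounded by a fixed power of $H$. Let $t=(\varepsilon/H)^{c_0}$, where the absolute integer constant $c_0$ is so large that each of the finitely many $O(t)$ terms below is smaller than $\varepsilon/(100H^2)$. Put

$$\beta=t^4,\quad s=t^7,\quad \rho=s^{3n},\quad \eta=s^2\rho,\quad \zeta=\eta\rho t.$$

*Construction.* There are at least $3N+2\ge L+1+N$ vertices outside $V_0$. Assign the $L+1+N$ distinct numbers $\kappa_k\pm s\sigma_k$ to as many of these vertices, and assign $H+1,H+2,\dots$ to the remaining ones. Call the resulting vector $a$, and define

$$\hat K=B\oplus\mathrm{diag}(a),\qquad \hat C=C\oplus3I.$$

Let $\Omega$ be diagonal, with entries $1$ at $c$, $t$ on $U\setminus\{c\}$, and $t^4$ elsewhere. The instance is

$$M=\frac{\beta}{\zeta^2}\,\Omega^{-2},\qquad D=\Omega^{-1}\hat C\Omega^{-1},\qquad K=\frac1\beta\,\Omega^{-1}\hat K\Omega^{-1}.\tag{9}$$

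For every update,

$$\beta\,\Omega\,\tilde Q(\zeta\mu/\beta)\,\Omega=\mu^2I+\mu\zeta\,\Omega\tilde D\Omega+\beta\,\Omega\tilde K\Omega,\tag{10}$$

so stability may be tested on the right-hand side of (10).

The only negative entry of $D$ is $d_{cc}=-1$. A passive update must change it by at least $1$, and setting it to zero suffices. This proves (i).

*Unbalanced weights.* Consider an update at distance at most $1-\varepsilon$. By the choice of $\Omega$,

$$\beta\,\Omega\tilde K\Omega=\hat K+s\Delta+E,\qquad \Omega\tilde D\Omega=\hat C+h\,e_ce_c^T+O(t),$$

where $\Delta\in\mathcal L_U$, $\|s\Delta\|\le t^4$, $\|E\|\le t^8=st$, and $h\le1-\varepsilon$.

Let $k$ be the index given by Lemma 3.3(c). By Lemma 3.1, the matrix $B+s\Delta$ has the eigenvalue $\kappa_k+s\,x_k^T\Delta x_k+O(st)$, with unit eigenvector $x_k+O(t^4)$. This eigenvalue is at distance at least $s/(2H)$ from $\kappa_k\pm s\sigma_k$, and at least $1/5$ from the remaining eigenvalues of $\hat K+s\Delta$.

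Apply Lemma 3.1 again, with the perturbation $E$. It shows that $\beta\,\Omega\tilde K\Omega$ has a simple eigenvalue, at distance at least $s/(4H)$ from the others, with unit eigenvector $x=x_k+O(t)$. By Lemma 3.3(a,b),

$$x^T\Omega\tilde D\Omega x\le-\frac\varepsilon2\,x_k(c)^2+O(t)\le-\frac{\varepsilon}{4H^2}.$$

Since $\zeta\le st$, formula (7) gives an eigenvalue of (10) with

$$\Re(\mu)\ge\zeta\left(\frac{\varepsilon}{8H^2}-O(t)\right)>0.$$

The update is not stable, which proves (iii).

*Balanced weights.* We keep $\tilde D=D$ and change the stiffness in three stages.

First, we tune the core. Take $\Delta$ from Lemma 3.3(c). For $k=0,\dots,L$, the matrix $B+s\Delta$ has a unit eigenpair $(\kappa_k',x_k')$ with $x_k'=x_k+O(s)$ and $\kappa_k'=a_{v(k)}+O(s^2)$, for some vertex $v(k)\notin V_0$. Let $a^*$ be obtained from $a$ by replacing each $a_{v(k)}$ with $\kappa_k'$. The entries of $a^*$ differ pairwise by at least $s/H$.

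Second, we connect the absorbers to each other while keeping the tuning exact. We use the fixed-point argument that is customary for additive inverse eigenvalue problems (cf. [14]). Let $Z_1$ be the adjacency matrix of the forest $T-V_0$. For $\|a'-a^*\|_\infty\le ns^2$, let $\phi_v(a')$ be the eigenvalue of

$$A=\mathrm{diag}(a')+s^2Z_1$$

nearest to $a_v'$. The map $\phi$ is continuous, and $\|\phi(a')-a'\|_\infty\le ns^2$. Hence $a'\mapsto a^*+a'-\phi(a')$ maps this cube into itself. By Brouwer's theorem, there is an $a'$ for which the eigenvalues of $A$ are exactly the entries of $a^*$.

Let $z_k$ be the unit eigenvector of this matrix $A$ for $\kappa_k'$. It is supported on one component of the forest. By Lemma 3.2, its entries on that component have modulus at least $\frac12(s^2/(9H))^n\ge\rho$. The matrix $K_1=(B+s\Delta)\oplus A$ has the double eigenvalues $\kappa_0',\dots,\kappa_L'$, and its other eigenvalues are simple. Its distinct eigenvalues differ by at least $s/H$.

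Third, we attach the absorbers to the core. Let $Z_2$ be the adjacency matrix of the edges of $T$ that leave $V_0$, and put $K_2=K_1+\eta Z_2$. The eigenvectors of the simple eigenvalues move by $O(\eta/s)=O(s)$. By Lemma 3.3(b) and the definition of $\hat C$, they satisfy $x^T\hat Cx\ge1/2$.

Each component of the forest is joined to $V_0$ by exactly one edge of $T$. So the compression of $Z_2$ to the eigenspace with basis $x_k',z_k$ is

$$\begin{pmatrix}0&g\\g&0\end{pmatrix},\qquad |g|\ge\frac{\rho}{2H}.$$

The second bound in (6) is $O(\eta^2/s)=O(s)\,\eta|g|$. Hence each of the two corresponding eigenpairs of $K_2$ has, up to the sign of the eigenvector, the form

$$\kappa_k'\pm\eta g\,(1+O(s)),\qquad (x_k'\pm z_k)/\sqrt2+O(s).$$

Both signs occur, because the two eigenvectors are orthogonal. For these eigenvectors, $x^T\hat Cx\ge(-1+3)/2-O(s)\ge1/2$.

Summing up, the eigenvalues of $K_2$ are simple and separated by at least $\eta\rho/(2H)$, and all its unit eigenvectors satisfy $x^T\hat Cx\ge1/2$. Let $\tilde K=\beta^{-1}\Omega^{-1}K_2\Omega^{-1}$, which respects the pattern. By (7), every eigenvalue of (10) satisfies $\Re(\mu)\le\zeta(-1/4+O(t))<0$. Since $K_2-\hat K=s\Delta+O(s^2)$, the distance of this update is

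$$O(t^{-4}t^{-2}s)+O(t^{-4}t^{-8}s^2)=O(t)\le\varepsilon.$$

This proves (ii).

*Encoding.* All the entries in (9) are rationals of polynomial bit size, except for the diagonal entries of $K$ that come from $a$. By Lemma 3.3, these can be rounded in polynomial time with total error at most $\varepsilon$. Since $K\succeq I$, rounding preserves (i), and it changes $\delta_{\rm st}$ by at most $\varepsilon$. Running the construction with $\varepsilon/2$ completes the proof. □

The theorem separates the easy patterns from the hard ones.

**Corollary 3.1** *Let $\mathcal G$ be a class of graphs closed under taking induced subgraphs. Consider the instances with diagonal $M$ and pattern in $\mathcal G$.*

*(a) If the components of the graphs in $\mathcal G$ have bounded size, then the existence of a stable update can be decided, and $\delta_{\rm st}$ can be computed to $\ell$ bits, in time polynomial in $\ell$ and the input size.*

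*(b) Otherwise, unless P = NP, there is no constant $\alpha<1$ for which a polynomial-time algorithm returns a stable update at distance at most $\alpha\delta_{\rm pa}$ whenever $\delta_{\rm pa}$ is finite and $\delta_{\rm st}\le2^{-n}\delta_{\rm pa}$.*

**Proof.** In case (a), the problem splits into one semialgebraic problem per component. Each has bounded degree and a bounded number of variables, so quantifier elimination takes polynomial time [5].

In case (b), the class contains all paths, all stars, or all complete graphs. This is because every sufficiently large connected graph has a large induced subgraph of one of these types [9, Proposition 9.4.1]. Apply Theorem 3.1 to such a graph, with $\varepsilon=2^{-n}<1-\alpha$, and run the algorithm for its allotted time. It returns a stable update at distance at most $\alpha$ if and only if the weights are balanced. Its output can be checked in polynomial time by exact root counting, so PARTITION would be in P. □

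## 4 Unit masses and a bounded number of measured eigenpairs

In Section 3, most entries were held fixed by heavy masses. We now show that measured eigenpairs can do this exactly, with $M=I$.

A *local family with bound $b$* is the set of all pairs $(D',K')$ of real symmetric block diagonal matrices of order $m$, with prescribed blocks of order one or two, that satisfy a list of affine equations of the following kind. Each equation involves at most $b$ entries, all taken from the same matrix and from different blocks. Its coefficients and constant term are integers of modulus at most $b$. Each block occurs in at most $b$ equations. In the next lemma, "bounded" means bounded in terms of $b$ alone.

**Lemma 4.1** *Given a local family, one can compute in polynomial time patterns $I_D$ and $I_K$ of order $n$, and measured eigenpairs with eigenvalues in $\{-1,-2,-3\}$ and integer eigenvectors, such that, for $M=I$, the updates are exactly the pairs*

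$$\tilde D=Z(D'\oplus D_0)Z^T,\qquad \tilde K=Z(K'\oplus K_0)Z^T,\tag{11}$$

*with $(D',K')$ in the family. Here $Z$ is a fixed orthogonal matrix, and $D_0$ and $K_0$ are fixed positive diagonal matrices. The number $p$, the number of positions in each row of the patterns, and the entries of the eigenvectors are bounded. Each entry in (11) is an affine function of boundedly many entries of $(D',K')$, with rational coefficients of bounded bit size.*

**Proof.** For each equation, append a block of order one with damping $4$ and stiffness $3$. Let $m'$ be the new order, and let $u$ be the indicator vector of the appended indices. For the enlarged matrices, put $D''=D'-3I$ and $K''=K'-2I$, so that the appended entries of both are $1$.

Write each equation in terms of $D''$ or $K''$, and make it homogeneous by multiplying its constant term by its own appended entry. Let $\mathcal D$ and $\mathcal K$ be the resulting linear spaces of block diagonal symmetric matrices. The enlarged family is then described by

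$$D''\in\mathcal D,\quad K''\in\mathcal K,\quad D''u=K''u=u.\tag{12}$$

Both spaces are defined by conditions of the form $v^TXv'=0$. For the block structure, $v$ and $v'$ are coordinate vectors. Once $X$ is block diagonal, an equation $\sum_jc_jX_{k_jl_j}=0$ between entries of different blocks corresponds to $v=\sum_je_{k_j}$ and $v'=\sum_jc_je_{l_j}$.

Form an integer matrix $V$ whose first $m'$ rows are those of the identity. Add the rows $v^T$ and $v'^T$ for every equation, together with all the rows obtained from them by changing signs of nonzero entries. Then $V^TV$ is diagonal with bounded entries. By adding further coordinate vectors as rows, we obtain $V^TV=c^2I$ for a bounded integer $c$. Let $n$ be the number of rows, and put $W=V/c$. The columns of $W$ are orthonormal, and its rows and columns have boundedly many nonzero entries.

Let $I_K$ consist of the diagonal and of the positions at which $WXW^T$ is nonzero for some $X\in\mathcal K$. Every condition defining $\mathcal K$ is the vanishing of an off-diagonal entry of $WXW^T$. Therefore, for symmetric $X$, the matrix $WXW^T$ respects $I_K$ if and only if $X\in\mathcal K$. Define $I_D$ from $\mathcal D$ in the same way. The set $S_i$ of columns allowed in row $i$ by at least one of the two patterns has bounded size.

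The kernel of $W^T$ is spanned by the vectors

$$g_j=e_j-\sum_{l\le m'}V_{jl}e_l,\quad m'<j\le n.$$

Their supports are bounded, and each index lies in boundedly many supports. We can therefore color them greedily with boundedly many colors, so that two vectors whose supports meet the same $S_i$ receive different colors. For each color, let $x$ be the sum of the vectors of that color, and prescribe the eigenpairs $(-1,x)$ and $(-2,x)$. Prescribe also $(-1,Vu)$ and $(-3,Vu)$.

The eigenpairs of the first kind say that $\tilde D-3I$ and $\tilde K-2I$ annihilate every color sum. If the support of $g_j$ meets $S_i$, then $g_j$ agrees on $S_i$ with its color sum. Hence every row of these two matrices annihilates every $g_j$. By symmetry,

$$\tilde D=3I+WD''W^T,\qquad \tilde K=2I+WK''W^T\tag{13}$$

for some symmetric $D''$ and $K''$. The patterns and the last two eigenpairs now give (12). Conversely, (12) and (13) define an update. Completing $W$ to an orthogonal matrix $Z$ gives (11), and (13) gives the last assertion. □

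The correspondence (11) preserves distances, stability, and passivity. We combine it with the following result of Krokhin, Opršal, Wrochna, and Živný [15]: for each fixed $q\ge4$, it is NP-hard to distinguish $q$-colorable graphs from graphs that cannot be colored with $\binom{q}{\lfloor q/2\rfloor}-1$ colors.

**Theorem 4.1** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the instances with $\delta_{\rm st}\le\varepsilon\delta_{\rm pa}$ from those with $\delta_{\rm st}\ge(1-\varepsilon)\delta_{\rm pa}$. This holds for instances with $M=I$ and $0<\delta_{\rm pa}<\infty$ in which $p$, the number of positions per row, and the bit size of every number are bounded in terms of $\varepsilon$.*

**Proof.** Fix $q\ge4$ such that $\binom{q}{\lfloor q/2\rfloor}-1\ge q/\sqrt\varepsilon+1$. Let $\Gamma$ be a graph with $e\ge1$ edges and no isolated vertices.

For each vertex $i$, take blocks $\lambda^2+\lambda+\xi_i$, one per incident edge, and require consecutive copies of $\xi_i$ to be equal. Take also one block $\lambda^2+\lambda+1-\xi_i$. These blocks are all stable exactly when $0\le\xi_i\le1$.

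For each edge $ij$, take a block (5) with $d=1/q$, $k=2$, and $z=\xi_i-\xi_j$, using the copies that belong to that edge. Require consecutive edge blocks to have the same $r$. This is a local family whose bound depends only on $q$. Its free parameters are $r$ and the $\xi_i$.

Apply Lemma 4.1. As the original model, take the member with $\xi=0$ and $r=r_0=1/(2q)$. Then multiply the damping matrices and the measured eigenvalues by a rational $\tau>0$, and the stiffness matrices by $\tau^2$. This change of time scale preserves stability and passivity. A passive update needs $r\le0$, and $r=0$, $\xi=0$ is passive. Thus

$$\delta_{\rm pa}=\tau r_0\sqrt e.$$

Suppose that $\Gamma$ is $q$-colorable. Keep $r=r_0$, and represent the colors by $\xi_i\in\{0,1/q,\dots,(q-1)/q\}$. Every edge block satisfies $drk=1/q^2\le z^2\le4$, so the update is stable by Lemma 2.1. At most $6e$ stiffness entries of the family change, each by at most $\tau^2$. Choosing $\tau\le\varepsilon r_0/3$, we get $\delta_{\rm st}\le\tau^2\sqrt{6e}\le\varepsilon\delta_{\rm pa}$.

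Conversely, suppose that some stable update has distance less than $(1-\varepsilon)\delta_{\rm pa}$. Then $\varepsilon r_0<r<2r_0=d$, and $0\le\xi_i\le1$ for all $i$. By Lemma 2.1, every edge $ij$ satisfies

$$(\xi_i-\xi_j)^2\ge2r/q>\varepsilon/q^2.$$

So $i\mapsto\lfloor q\xi_i/\sqrt\varepsilon\rfloor$ is a proper coloring with at most $q/\sqrt\varepsilon+1$ colors. The theorem follows from the result of [15] quoted above. □

When no passive update is available, even the existence of a stable one is in doubt. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=1\tag{14}$$

has a solution with all variables in $[1/2,2]$. As in [18], we will obtain a nonlinear equation by opposing a convex constraint to a concave one.

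**Theorem 4.2** *Deciding whether an instance has a stable update is $\exists\mathbb R$-complete. This remains true when $M=I$, the measured eigenvalues belong to $\{-1,-2,-3\}$, and $p$, the number of positions per row, and the integer entries of the measured eigenvectors are bounded by an absolute constant.*

**Proof.** An update is stable if and only if its companion matrix is unitarily similar to a triangular matrix whose diagonal entries have nonpositive real part. This is a polynomial system of polynomial size, so the problem belongs to $\exists\mathbb R$.

Given a system (14), store the numbers $\xi_i$, $2\xi_i-1$, and $2-\xi_i$ as the stiffnesses of blocks of order one with unit damping. These blocks are all stable exactly when $1/2\le\xi_i\le2$ for all $i$. The linear equations in (14) are imposed directly.

For each equation $\xi_i\xi_j=1$, consider $z_1=4\xi_i$, $z_2=4\xi_j$, and $z_3=z_1+z_2$, all of which are then at least $2$. For each of these three numbers $z$, introduce an unknown $k$ and the two blocks

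$$\lambda^2I+\lambda I+\begin{pmatrix}2k&z\\z&1\end{pmatrix},\qquad \lambda^2I+\lambda\begin{pmatrix}2&0\\0&-1\end{pmatrix}+\begin{pmatrix}k&z\\z&k\end{pmatrix}.$$

The first is stable if and only if its stiffness matrix is positive semidefinite, that is, $2k\ge z^2$. In that case $k>0$, and by Lemma 2.1 the second is stable if and only if $2k\le z^2\le k^2$. Since $z\ge2$, both are stable exactly when $k=z^2/2$. The equation $\xi_i\xi_j=1$ thus becomes the affine equation $k_3-k_1-k_2=16$.

At a solution, all the unknowns are nonnegative. We may therefore store as many copies of them as we wish in further blocks of order one with unit damping, linked in a chain. Using a fresh copy for each occurrence, we obtain a local family with an absolute bound. Its stable members correspond bijectively to the solutions of (14) in $[1/2,2]$. Lemma 4.1 completes the reduction, with $D$ and $K$ taken as the zero-one matrices of the two patterns. □

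## 5 Final remarks

Rayleigh quotient cuts replace stability by passivity, and this can increase the distance to the original model by an arbitrarily large factor. Theorems 3.1 and 4.1 show that, unless P = NP, no other polynomial-time method can guarantee a fixed relative improvement. In this worst-case sense, the cuts of [3] and the semidefinite constraints of [4, 16] already give the best available guarantee. Theorem 4.2 determines the exact complexity of the underlying feasibility problem.

These results do not say that the models met in practice are hard, and each of them has a restriction. Theorem 3.1 covers every connected pattern, but it uses numbers of polynomial bit size and hence of exponential magnitude. Theorems 4.1 and 4.2 use bounded numbers, but they rely on specially built patterns and on repeated measured eigenvalues. We have not settled whether the problem is hard for tridiagonal patterns with well-scaled data. Nor have we found the smallest $p$ for which Theorem 4.2 holds.
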